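\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb E}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Snap}{\operatorname{Snap}}
\newcommand{\Select}{\operatorname{Select}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\sZ}{\mathsf Z}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Conference Design for Opinion Pooling under KL Acceptance:\\ What a Fixed Agenda Can Implement}
\author{Claude}
\date{Autonomous unpublished manuscript}
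\maketitle

\begin{abstract}
We determine which rules for pooling beliefs a planner can implement by fixing a list of conferences in advance, when players average only the opinions that lie within a Kullback--Leibler tolerance of their own. Beliefs concern finitely many states, are bounded away from zero, and are never observed by the planner. The group includes a mediator who accepts every opinion and four ordinary players of known tolerance, called clerks. The rule pools the beliefs of the remaining members. In the limit where all tolerances except the mediator's are small, a continuous rule can be implemented uniformly, to any accuracy, if and only if it is a weighted average whose weights depend only on the Blackwell equivalence class of the belief profile. With two states, this covers every continuous rule that stays between the extreme opinions and treats the states symmetrically. For a given rule and accuracy and a common tolerance, the number of conferences is optimal in the tolerance up to a logarithmic factor. With more clerks, the members' tolerances may be large, at an error of their square-root order for Lipschitz rules. For conditionally independent signals, small tolerances, and an uninformed mediator, clerks and reference member, one agenda comes arbitrarily close in logarithmic loss to the best protocol of a planner who sees every belief, simultaneously for all priors and experiments.
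\end{abstract}

\section{Introduction}

A planner who organizes a deliberation decides who meets whom and in what order. The planner usually does not know what the participants believe and cannot tell them how to revise their opinions. We ask how much of the final consensus can be designed under these restrictions.

\citet{tang2026} introduce a model in which the question can be posed. A player with belief $v$ accepts an opinion $u$ when $D_{\mathrm{KL}}(u\|v)$ is below a personal tolerance, and participants in a conference average the opinions they accept. They prove that bilateral conferences with a naive listener, followed by one grand conference, produce exact consensus. Their numerical examples show that the order of the conferences affects the accuracy of the collective decision. This leaves the planner's feasible set unknown: which maps from initial beliefs to the consensus can conference design produce?

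If everyone accepts every opinion, the answer is disappointing. A list of conferences then gives a weighted average with fixed weights, which cannot distinguish a player who has seen decisive evidence from one who has seen nothing. One might expect narrow acceptance to make matters worse. We show that it enlarges the feasible set to everything that two elementary restrictions allow. The consensus must lie in the convex hull of the initial beliefs, and it must treat alike any two profiles that KL divergence cannot tell apart. With a naive listener, four auxiliary players of known tolerance, and sufficiently small tolerances, every continuous rule that meets these restrictions is approximated by a single list of conferences, uniformly over beliefs bounded away from zero.

Two features of the model drive the result. A rejected opinion does not move the player who rejects it, so the listener can learn a belief without changing it. Moreover, an encounter of fixed length ends in agreement only if the two beliefs were close enough at the start. The schedule can therefore contain tests whose outcomes the planner never sees but which steer the rest of the deliberation.

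\paragraph{Related work.}
Repeated averaging goes back to \citet{degroot1974}, and \citet{golub2010} study when its outcome is accurate. Bounded confidence is due to \citet{deffuant2000} and \citet{hegselmann2002}. Pooling rules are surveyed by \citet{genest1986}. We take from \citet{tang2026} the update rule, the naive listener, the information-acquisition game, and the contraction argument with which our agendas end.

The closest results on control concern one known opinion profile. \citet{lorenz2007} order pairwise meetings so as to enforce or prevent consensus, in a model that preserves the mean opinion. \citet{nugent2024} control the edge weights of a continuous-time model and steer a suitably connected scalar profile to a chosen point inside its range. Both constructions use the initial opinions. The strategic agents of \citet{kurz2014} hold opinions set by the controller, whereas our auxiliary players follow the same rule as everyone else. In voting, \citet{mckelvey1976} and \citet{ali2023} establish the power of an agenda setter who knows the voters' preferences. Our planner uses one schedule for all profiles, so the object of design is an entire pooling rule. We know of no earlier characterization of the rules attainable in this way under bounded confidence.

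Steering many initial conditions with one control is the subject of ensemble controllability \citep{agrachev2016}. Its Lie-algebraic methods concern smooth flows, while conferences are discontinuous and irreversible. Our proof instead borrows two ideas from computation: averaging systems with state-dependent links can compute \citep{chazelle2015}, and a fixed sequence of tests needs only a constant amount of memory, as in bounded-width branching programs \citep{barrington1989}. Here the acceptance rule is given, and only the schedule can be programmed.

\paragraph{Our contribution and paper organization.}
The main result, Theorem~\ref{thm:main}, characterizes the continuous pooling rules that fixed agendas can approximate. Theorem~\ref{thm:fixed} removes the upper bound on the members' tolerances at the price of more auxiliary players and an error of square-root order for Lipschitz rules. Both theorems have counterparts for Euclidean confidence bounds. We then apply the characterization to private information. Under small tolerances and the informational assumptions of Section~\ref{sec:info}, observing beliefs has almost no value to a planner who cares about accuracy, and a fixed agenda has an approximate equilibrium whose potential is nearly maximal among all protocols.

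Section~\ref{sec:model} describes the model. Section~\ref{sec:results} gives the characterization and its limits. Section~\ref{sec:info} treats Bayesian pooling and information acquisition, and Section~\ref{sec:future} lists open questions. The Appendix contains the proofs.

\section{Model}\label{sec:model}

\paragraph{Preliminaries.}
The states are $\Theta=\{1,\ldots,\tau\}$, with $\tau\ge2$. Fix $0<\varepsilon<1/\tau$. All initial beliefs lie in
\[
K:=\{v\in\Delta(\Theta):v(k)\ge\varepsilon\text{ for all }k\}.
\]
We write $\|\cdot\|$ for the $\ell_1$ norm and
\[
D(u\|v):=\sum_k u(k)\log\frac{u(k)}{v(k)},
\qquad
\chi^2(u\|v):=\sum_k\frac{(u(k)-v(k))^2}{v(k)}.
\]
The divergence $D$ is jointly convex. For $u,v\in K$ we have the standard bounds
\begin{equation}\label{eq:bounds}
\tfrac12\|u-v\|^2\le D(u\|v)\le\chi^2(u\|v),
\qquad
\|u-v\|^2\le\chi^2(u\|v)\le\varepsilon^{-1}\|u-v\|^2,
\end{equation}
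and Taylor's formula gives, uniformly in $u,v\in K$ and $t\in[0,1]$,
\begin{equation}\label{eq:taylor}
D\bigl(v+t(u-v)\,\|\,v\bigr)=\tfrac12t^2\chi^2(u\|v)+O(t^3).
\end{equation}

\paragraph{KL acceptance.}
Player $a$ has a current belief $q_a$ and a tolerance $\eta_a>0$, and accepts $u$ if $D(u\|q_a)\le\eta_a$. A conference is a nonempty set $C$ of players. Its participants update simultaneously to
\[
q_a+\frac1{|C|}\sum_{b\in C:\ D(q_b\|q_a)\le\eta_a}(q_b-q_a),
\]
and no other belief changes. This is the rule of \citet[Section~2]{tang2026}. Each conference is one averaging step, so two players may part before they agree. We do not use the variant in their Section~3, where every bilateral stage ends in agreement.

There are three kinds of players. The \emph{members} $1,\ldots,n$ hold the profile $\pi=(\pi_1,\ldots,\pi_n)\in K^n$ that is to be pooled. The \emph{mediator} $h$ is a naive listener who accepts every belief in $K$, for which $\eta_h\ge\log(1/\varepsilon)$ suffices. The remaining players are \emph{clerks}. They behave exactly as members do, but their initial beliefs are not arguments of the pooling rule. The mediator and the clerks form the \emph{staff}.

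\begin{definition}[Agenda and implementation]
An \emph{agenda} is a finite sequence of conferences, fixed in advance. A \emph{pooling rule} is a map $f:S\to K$ with $S\subseteq K^n$. At given tolerances, an agenda \emph{implements $f$ within $\delta$} if, for every $\pi\in S$ and all initial beliefs of the staff, all players end with the same belief $p^*$ and $\|p^*-f(\pi)\|\le\delta$.
\end{definition}

\paragraph{Invariant rules.}
For weights $w\in\Delta(\{1,\ldots,n\})$, let $w\cdot\pi:=\sum_iw_i\pi_i$, and let $\co\pi$ be the set of these averages. Define
\[
\ell(k):=\Bigl(\frac{\pi_i(k)}{\pi_1(k)}\Bigr)_{i=1}^n,
\qquad
\lambda_\pi:=\sum_k\pi_1(k)\,\delta_{\ell(k)}.
\]
We write $\pi\sim\pi'$ if $\lambda_\pi=\lambda_{\pi'}$. Thus two profiles are equivalent if they coincide after states with the same likelihood ratios are merged and the resulting states are relabeled. This is equivalence in the sense of \citet{blackwell1953}, with the members as parameters and the states as signals. It can be detected by the continuous functions
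\[
T_w(\pi):=\chi^2(\pi_1\,\|\,w\cdot\pi).
\]

\begin{lemma}\label{lem:equiv}
For $\pi,\pi'\in K^n$ the following are equivalent:
\begin{enumerate}[(a)]
\item $\pi\sim\pi'$;
\item $D(w\cdot\pi\|w'\cdot\pi)=D(w\cdot\pi'\|w'\cdot\pi')$ for all weights $w,w'$;
\item $T_w(\pi)=T_w(\pi')$ for all weights $w$.
\end{enumerate}
\end{lemma}

\begin{definition}[Invariance]
A rule $f:S\to K$ is \emph{invariant} if $f(\pi)\in\co\pi$ for every $\pi\in S$ and, for all $\pi,\pi'\in S$ and all weights $w$,
\[
\pi\sim\pi',\quad f(\pi)=w\cdot\pi
\quad\Longrightarrow\quad
f(\pi')=w\cdot\pi'.
\]
\end{definition}

\begin{example}[Two states]\label{ex:binary}
Let $\tau=2$ and identify a belief with the probability of state~$1$. Two distinct profiles are equivalent exactly when they differ by exchanging the states or are both unanimous. A rule on $K^n$ is therefore invariant if and only if
\[
\min_i\pi_i\le f(\pi)\le\max_i\pi_i,
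\qquad
f(1-\pi_1,\ldots,1-\pi_n)=1-f(\pi).
\]
The median, trimmed means, averaging of log odds, and dictatorship by any member all qualify. Monotonicity is not required.
\end{example}

\section{Implementation Results}\label{sec:results}

\begin{theorem}[Characterization]\label{thm:main}
Let $S\subseteq K^n$ be compact and let $f:S\to K$ be continuous.
\begin{enumerate}[(i)]
\item Suppose that $f$ is invariant and $\delta>0$. There is $\eta_0>0$ such that, whenever $0<\underline\eta\le\eta\le\eta_0$, one agenda with four clerks of tolerance $\eta$ implements $f$ within $\delta$ for all member tolerances in $[\underline\eta,\eta]$. It consists of bilateral conferences with the mediator and one final grand conference. For $\underline\eta=\eta$ its length is $O(\eta^{-1/2}\log(1/\eta))$.
\item Suppose that for every $\delta>0$ some agenda, with some number of clerks and some tolerances, implements $f$ within $\delta$. Then $f$ is invariant.
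\end{enumerate}
\end{theorem}

The threshold $\eta_0$ and the constant in the length bound depend on $n,\tau,\varepsilon,f$ and $\delta$. The number of clerks depends on none of them. Discontinuous rules can be implemented in probability. Indeed, if $f$ is Borel and invariant and $\pi$ is random, Lusin's theorem gives a compact set of probability at least $1-\delta$ on which $f$ is continuous, and part~(i) applies to that set.

\paragraph{Instructions.}
We prove part~(i) by treating the clerks as registers. An \emph{instruction} changes the belief of one clerk $d$, using nonmediators $a,b\ne d$. There are two types.
\begin{itemize}
\item The \emph{assignment} $d\gets(1-\alpha)a+\alpha b$, with $\alpha\in[0,1]$, gives $d$ the belief $(1-\alpha)q_a+\alpha q_b$. When $a=b$ we write $d\gets a$.
\item The \emph{test} $\Snap(d;a,c)$, with $c>0$, either \emph{fires} and gives $d$ the belief $q_a$, or does nothing. It may fire only if $\chi^2(q_a\|q_d)\le c$, and may do nothing only if $\chi^2(q_a\|q_d)\ge c$.
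\end{itemize}
For $\zeta\ge0$, a \emph{$\zeta$-execution} of an instruction is a transition of the nonmediators' beliefs within $K$ that follows this description with two relaxations. The thresholds in a test become $c+\zeta$ and $c-\zeta$, respectively. In addition, each nonmediator may end at distance at most $\zeta$ from the prescribed belief. A \emph{program} is a finite list of instructions, and a $\zeta$-execution of a program is a succession of $\zeta$-executions of its instructions.

\begin{lemma}\label{lem:execute}
For every instruction and every $\zeta>0$ there is $\eta_0>0$ with the following property. Whenever $0<\underline\eta\le\eta\le\eta_0$, a fixed sequence of bilateral conferences with the mediator performs a $\zeta$-execution from all initial beliefs in $K$, provided the clerks have tolerance $\eta$ and the members have tolerances in $[\underline\eta,\eta]$. For $\underline\eta=\eta$ its length is $O(\eta^{-1/2}\log(1/\eta))$.
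\end{lemma}

The difficulty is that a clerk moves by only $O(\sqrt\eta)$ at a time. The mediator must consult the source players about $\eta^{-1/2}$ times, and their beliefs would be lost if each consultation moved them. We order the meetings so that the sources reject the mediator until all players involved are already close together.

\begin{lemma}\label{lem:program}
Let $S$ be compact, let $f:S\to K$ be continuous and invariant, and let $\delta>0$. There is a program on four clerks $\sZ,\sC,\sU,\sV$ such that every $0$-execution, from any $\pi\in S$ and any beliefs of the clerks, ends with $\|q_{\sZ}-f(\pi)\|<\delta$.
\end{lemma}

The program runs through finitely many candidate averages and uses the functions $T_w$ to decide whether to keep each one. A test can only move a clerk to the belief being tested against. The main step converts its outcome into a choice between two unrelated beliefs whose relative position is unknown.

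\paragraph{Members with large tolerances.}
With one extra clerk per member, only the clerks need a small tolerance. The rule is then applied to beliefs that the members themselves find acceptable.

\begin{theorem}\label{thm:fixed}
Let $f:K^n\to K$ be continuous and invariant, and let $\delta>0$. For every sufficiently small $\eta>0$ there is an agenda with $n+4$ clerks of tolerance $\eta$ that has the following property. For all member tolerances $\eta_i\ge\eta$ and all initial beliefs in $K$, it reaches a consensus $p^*$ with
\[
\|p^*-f(\tilde\pi)\|\le\delta
\quad\text{for some }\tilde\pi\in K^n\text{ such that }
D(\tilde\pi_i\|\pi_i)\le\eta_i\text{ for all }i.
\]
In particular, if $f$ is $\Lambda$-Lipschitz for the metric $\max_i\|\pi_i-\pi_i'\|$, the agenda implements $f$ within $\delta+\Lambda\max_i\sqrt{2\eta_i}$.
\end{theorem}

\paragraph{Limits.}
The next proposition shows that the length in Theorem~\ref{thm:main} has the best order in $\eta$ up to the logarithm, that the square-root order in Theorem~\ref{thm:fixed} is needed even for $f(\pi)=\pi_1$, and that Theorem~\ref{thm:main}(i) fails without clerks.

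\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[(i)]
\item If members $i$ and $j$ have tolerances at most $\eta$, reaching consensus takes at least $\|\pi_i-\pi_j\|/(2\sqrt{2\eta})$ conferences.
\item Suppose that there are $N$ players, that all except member~$1$ start at $\pi_2$, and that $D(\pi_2\|\pi_1)>\eta_1$. Every consensus reached by finitely many conferences satisfies $\|p^*-\pi_1\|\ge\sqrt{\varepsilon\eta_1}/(2N)$.
\item Let $n=\tau=2$, $\varepsilon\le1/2000$ and $S=\{(\frac12,\varepsilon),(\varepsilon,\frac12)\}$. The rule $f\equiv\frac12$ on $S$ is invariant. If the members have a sufficiently small common tolerance, no agenda without clerks implements it within $10^{-3}$.
\end{enumerate}
\end{proposition}

\paragraph{Euclidean confidence bounds.}
The argument also applies to the usual form of bounded confidence.

\begin{proposition}\label{prop:euclid}
Replace $D(u\|v)$ by $\frac\tau2\sum_k(u(k)-v(k))^2$, keep a mediator who accepts every belief, and call two profiles equivalent if they have the same Euclidean distance between each pair of members. Then Theorems~\ref{thm:main} and~\ref{thm:fixed} remain true.
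\end{proposition}

For scalar opinions, Euclidean invariance means that the rule stays between the extremes and commutes with reflections and translations. KL acceptance imposes no translation requirement. This difference matters in the next section.

\section{Information acquisition}\label{sec:info}

\paragraph{Environment.}
The state $J$ has prior $p\in K$, and $X=x_J\in\mathbb R$ is the payoff-relevant quantity. Member~$1$ and the staff are uninformed and hold $p$. Each member $i\ge2$ has an experiment $\mu_i$, that is, a distribution on $K$ with mean $p$. Given $J=k$, the posteriors $\Pi_i$ are independent with laws $(\pi_i(k)/p(k))\,\mu_i(d\pi_i)$. Put $\Pi_1=p$. The Bayesian posterior given $\Pi=\pi$ is
\[
p^{\mathrm B}(\pi)(k)\ \propto\ \pi_1(k)\prod_{i=2}^n\frac{\pi_i(k)}{\pi_1(k)}.
\]

A \emph{protocol} $\Gamma$ is any measurable way of reaching a consensus $p^{\Gamma}$ in which the conferences may depend on the prior, the experiments and the realized beliefs. It may use any tolerances and any number of uninformed staff. The community takes the action $\E_{p^\Gamma}[X]$. We consider the logarithmic and quadratic losses
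\[
L_{\log}^\Gamma(\mu):=\E_\mu\bigl[-\log p^\Gamma(J)\bigr],
\qquad
L^\Gamma(\mu):=\E_\mu\bigl[(\E_{p^\Gamma}[X]-X)^2\bigr].
\]
Since $p^\Gamma\in\co\Pi$, these are bounded below, respectively, by
\begin{align*}
L_{\log}^*(\mu)&:=\E_\mu\Bigl[\min_{q\in\co\Pi}\sum_k-p^{\mathrm B}(\Pi)(k)\log q(k)\Bigr],\\
L^*(\mu)&:=\E_\mu\Bigl[\min_{q\in\co\Pi}\sum_kp^{\mathrm B}(\Pi)(k)\,(\E_q[X]-x_k)^2\Bigr].
\end{align*}

\paragraph{Bayesian pooling.}
Define
\[
f^{\mathrm B}(\pi):=\operatorname*{arg\,min}_{q\in\co\pi}D\bigl(p^{\mathrm B}(\pi)\,\|\,q\bigr).
\]
This rule returns the Bayesian posterior whenever that posterior lies in $\co\pi$. With two states, it truncates the posterior to the range of opinions. It is continuous and invariant, which leads to the following result.

\begin{proposition}\label{prop:bayes}
Let $\delta>0$, let $\eta$ be sufficiently small, and let $0<\underline\eta\le\eta$. Suppose that there are four clerks of tolerance $\eta$ and that the members' tolerances, which may depend on the experiments, lie in $[\underline\eta,\eta]$.
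\begin{enumerate}[(i)]
\item One agenda $\mathcal A$ satisfies $L_{\log}^{\mathcal A}(\mu)\le L_{\log}^*(\mu)+\delta$ for all priors $p\in K$ and all $\mu$.
\item If $\tau=2$, one agenda $\mathcal A$ satisfies $L^{\mathcal A}(\mu)\le L^*(\mu)+\delta$ for all priors $p\in K$ and all $\mu$. For general $\tau$, the same holds for all $\mu$ at any fixed prior that gives distinct probabilities to distinct subsets of $\Theta$.
\end{enumerate}
\end{proposition}

The last condition holds for almost every prior. The rule $f^{\mathrm B}$ is in general unavailable under Euclidean acceptance. For $\varepsilon\le0.1$, the profiles $(0.5,0.3,0.8)$ and $(0.6,0.4,0.9)$ differ by a translation of $0.1$, but $f^{\mathrm B}$ takes the values $12/19$ and $4/5$ on them.

\begin{example}[Narrow acceptance can improve accuracy]
Let $X\in\{0,1\}$ have a uniform prior. With probability $1/10$, each member $i\ge2$ receives a signal that is correct with probability $1-\varepsilon$, and otherwise learns nothing. If all opinions are accepted, an agenda that reaches consensus produces a fixed weighted average. Its conditional mean is at most $0.55$ given $X=1$ and at least $0.45$ given $X=0$. Its quadratic loss therefore exceeds $0.2$ for every $n$, against $0.25$ with no information.

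In contrast, as $n\to\infty$, the Bayesian posterior converges to $X$ and both posteriors $\varepsilon$ and $1-\varepsilon$ eventually occur, almost surely. Hence $L^*\to\varepsilon^2$. For large $n$, and tolerances small enough given $n$, a fixed agenda has loss arbitrarily close to $\varepsilon^2$.
\end{example}

\paragraph{Equilibrium.}
Now let members $2,\ldots,n$ choose their experiments simultaneously. We use the payoffs of \citet{tang2026} under full reimbursement of conference costs:
\[
U_i^\Gamma(\mu):=-r_iL^\Gamma(\mu)-c_i(\mu_i),
\qquad
c_i(\mu_i):=\kappa_i\int_KD(u\|p)\,\mu_i(du),
\]
where $r_i,\kappa_i>0$. As they observe, $\Phi^\Gamma:=-L^\Gamma-\sum_ic_i/r_i$ is a weighted potential.

\begin{proposition}\label{prop:game}
Under the assumptions of Proposition~\ref{prop:bayes}(ii), let $\mathcal A$ be the agenda given there. There is an experiment profile $\mu^*$ such that
\[
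\Phi^{\mathcal A}(\mu^*)\ge\Phi^\Gamma(\mu)-\delta
\qquad\text{for every protocol }\Gamma\text{ and every }\mu.
\]
Under $\mathcal A$, no member $i\ge2$ gains more than $r_i\delta$ by deviating from $\mu^*$.
\end{proposition}

\section{Future Work}\label{sec:future}

With a mediator, four clerks and small tolerances, invariance is the only restriction on the continuous rules that a fixed agenda can approximate. Three questions remain. First, our bounds leave the smallest sufficient number of clerks between one and four. Second, the threshold $\eta_0$ and the size of the program come from compactness arguments. We give no bound on their dependence on $n$ and $\delta$, and the agendas may be very long. Efficient agendas for particular rules, above all $f^{\mathrm B}$, would allow accuracy to be weighed against conference costs. Third, our tests interrupt encounters before agreement. We do not know which rules remain attainable when every encounter must end in agreement.

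\begin{appendices}
\counterwithin{lemma}{section}

\section{Proof of Lemma \ref{lem:equiv}}

\begin{proof}
Since $(w\cdot\pi)(k)=\pi_1(k)\langle w,\ell(k)\rangle$,
\[
D(w\cdot\pi\|w'\cdot\pi)=\int\langle w,\ell\rangle\log\frac{\langle w,\ell\rangle}{\langle w',\ell\rangle}\,\lambda_\pi(d\ell).
\]
Thus (a) implies (b). Applying \eqref{eq:taylor} with $u=\pi_1$ and $v=w\cdot\pi$ shows that (b) implies (c).

Assume (c). Write $\lambda_\pi-\lambda_{\pi'}=\sum_jm_j\delta_{\ell^j}$, where the finitely many vectors $\ell^j$ are distinct and have first coordinate $1$. We have
\[
1+T_w(\pi)=\sum_k\frac{\pi_1(k)^2}{(w\cdot\pi)(k)}=\int\frac{\lambda_\pi(d\ell)}{\langle w,\ell\rangle}.
\]
By homogeneity, $\sum_jm_j/\langle w,\ell^j\rangle=0$ for all $w\in(0,\infty)^n$. Choose $w^0\in(0,\infty)^n$ for which the numbers $\langle w^0,\ell^j\rangle$ are distinct, and add $t>0$ to its first coordinate. Then
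\[
\sum_j\frac{m_j}{t+\langle w^0,\ell^j\rangle}=0\qquad\text{for all }t>0.
\]
This rational function vanishes identically, so all its residues $m_j$ are zero. This proves (a).
\end{proof}

\section{Proof of Lemma \ref{lem:execute}}

In this section and the next two, the clerks have tolerance $\eta$, and every nonmediator has tolerance at least $\underline\eta$, where $\underline\eta\le\eta<1/2$. Set
\[
\rho:=\sqrt{2\eta},\qquad s:=\tfrac14\sqrt{\varepsilon\underline\eta},\qquad R:=\lceil2/s\rceil,
\]
so that $4s\le\rho$. By \eqref{eq:bounds}, every player accepts all beliefs within distance $4s$, and a player of tolerance at most $\eta$ rejects all beliefs at distance greater than $\rho$. Any two beliefs are within distance $2$. We often use the \emph{hull property}: conferences within a set of players keep their beliefs in the convex hull of the beliefs with which they started.

A \emph{meeting} with $a$ is the conference $\{h,a\}$. The mediator moves to the midpoint of the two beliefs, and $a$ does so too if $a$ accepts. A \emph{visit} to $a$ is a string of $M:=\lceil\log_2(1/s)\rceil$ meetings with $a$. The first lemma is a quantitative form of Lemma~A.1 of \citet{tang2026}.

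\begin{lemma}\label{lem:visit}
Suppose that a string of meetings with $a$ starts from $q_h=u$ and $q_a=v$, and that $a$ accepts at some meeting. Then both players end at $v+\theta(u-v)$, where
\[
0<\theta\le\tfrac12,\qquad\text{and}\qquad \theta=\tfrac12\ \text{ or }\ \theta\|u-v\|\ge s.
\]
In a visit, $a$ always accepts at some meeting.
\end{lemma}

\begin{proof}
Until acceptance, the mediator enters the $j$th meeting with belief $v+2^{1-j}(u-v)$. For $j=M$ this is within $2^{2-M}\le4s$ of $v$. If the first acceptance occurs at meeting $j$, then $\theta=2^{-j}$, and later meetings change nothing. If $j\ge2$, the rejection at meeting $j-1$ gives $2^{2-j}\|u-v\|>4s$.
\end{proof}

For distinct nonmediators $a$ and $d$, \emph{copying $a$ to $d$} means a visit to $d$ followed by $R$ rounds. Each round consists of one meeting with $a$ and a visit to $d$. The next lemma needs no upper bound on either tolerance.

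\begin{lemma}\label{lem:copy}
Suppose that $a$ starts at $u$. After copying $a$ to $d$,
\[
q_h=q_d,\qquad\|q_d-q_a\|\le4s\le\rho,\qquad D(q_a\|u)\le\eta_a.
\]
\end{lemma}

\begin{proof}
Every round starts and ends with $q_h=q_d$. Let $g=\|q_d-q_a\|$ at its start. If $a$ accepts, the gap at the end is at most $g/2$. If $a$ rejects, the mediator moves to the midpoint, and the visit reduces the gap by at least $\min\{g/4,s\}$ by Lemma~\ref{lem:visit}. Thus the gap never increases, and it falls by at least $s$ in each round that starts with $g>4s$. After $R$ rounds it is at most $4s$.

If $a$ never accepts, then $q_a=u$. Otherwise, just before the first acceptance, $q_a=u$ and $q_h=q_d$ all lie in the convex set $\{q:D(q\|u)\le\eta_a\}$. They remain there by the hull property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:execute}]
Here all nonmediators have tolerances at most $\eta$. The instruction $d\gets a$ is executed by copying $a$ to $d$, with errors at most $2\rho$. In the other cases we first choose a large integer $W\ge2$, depending only on the instruction and $\zeta$, and then take $\eta$ small. For an odd integer $0<z<2^W$, write
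\[
z=\sum_{j=1}^We_j2^{j-1},\qquad e_j\in\{0,1\},\qquad e_1=1.
\]

\medskip
\noindent\textit{(i) The assignment $d\gets(1-\alpha)a+\alpha b$ with $a\ne b$.}
Choose $W$ and an odd $z<2^W-1$ such that $\alpha':=z/(2^W-1)$ satisfies $|\alpha'-\alpha|\le\zeta/4$. First copy $a$ to $d$. Then hold $R$ rounds. A round consists of $W$ meetings, the $j$th with $b$ if $e_j=1$ and with $a$ if $e_j=0$, followed by a visit to $d$.

Let $u_0$ and $u_1$ be the beliefs of $a$ and $b$ after the copying, and put $u_\theta:=(1-\theta)u_0+\theta u_1$. At that time $a$ has moved by at most $\rho$, $b$ has not moved, and $q_h=q_d$ is within $\rho$ of $u_0$.

If $\|u_1-u_0\|\le2\cdot4^W\rho$, the four beliefs have a convex hull of diameter at most $(2\cdot4^W+1)\rho$, and this hull contains $u_{\alpha'}$. The hull property gives a $\zeta$-execution for small $\eta$.

Suppose instead that $\|u_1-u_0\|>2\cdot4^W\rho$. We show by induction that every round starts with $a$ at $u_0$, $b$ at $u_1$, and
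\[
q_h=q_d=u_{\theta_0}+\xi
\qquad\text{for some }\theta_0\in[0,\alpha']\text{ and }\|\xi\|\le\rho.
\]
As long as $a$ and $b$ reject, the mediator holds $u_{\theta_j}+2^{-j}\xi$ after $j$ meetings, where $\theta_j=(\theta_{j-1}+e_j)/2$. Since $1-\alpha'\ge2^{-W}$ and $e_1=1$,
\[
1-\theta_j\ge4^{-W}\quad(0\le j\le W),
\qquad
\theta_j\ge2^{-W}\quad(1\le j\le W).
\]
The first meeting is with $b$. Hence the mediator enters each of the $W$ meetings at distance at least $4^{-W}\|u_1-u_0\|-\rho>\rho$ from the other participant, and is rejected.

After these meetings the mediator holds
\[
2^{-W}q_d+\sum_{j=1}^W2^{j-1-W}u_{e_j}=2^{-W}q_d+(1-2^{-W})u_{\alpha'}.
\]
The visit therefore moves $d$ along the segment toward $u_{\alpha'}$ by at least $\min\{\|q_d-u_{\alpha'}\|/4,s\}$. This preserves the induction hypothesis. After $R$ rounds, $\|q_d-u_{\alpha'}\|\le4s\le\rho$. We again have a $\zeta$-execution for small $\eta$.

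\medskip
\noindent\textit{(ii) The test $\Snap(d;a,c)$.}
For small $\eta$, write $\sqrt{2\eta/c}=2^{-G}\vartheta$ with an integer $G\ge0$ and $\vartheta\in[1/2,1)$. Choose an odd $z\in(2^{W-1},2^W)$ with $|z2^{-W}-\vartheta|\le2^{-W}$, and put $t:=z2^{-W-G}$. Then
\begin{equation}\label{eq:t}
\Bigl|\frac{t}{\sqrt{2\eta/c}}-1\Bigr|\le2^{1-W}.
\end{equation}
First visit $d$, which moves $d$ by at most $\rho$. Let $v$ and $u$ be the beliefs of $d$ and $a$ after this visit. Then hold $R$ rounds. A round consists of $W$ meetings, the $j$th with $a$ if $e_j=1$ and with $d$ if $e_j=0$, followed by $G+1$ meetings with $d$.

Consider a round that starts with
\begin{equation}\label{eq:round}
q_a=u,\quad q_d=v',\quad q_h=v'+\theta_0(u-v'),\quad
\theta_0\in[0,\tfrac12],\quad\|u-v'\|>2^W\rho.
\end{equation}
As long as both players reject, the mediator's coordinate on the segment from $v'$ to $u$ follows $\theta_j=(\theta_{j-1}+e_j)/2$. We have $1-\theta_j\ge2^{-j-1}$ for $j\ge0$ and $\theta_j\ge2^{-j}$ for $j\ge1$. The first meeting is with $a$. So the mediator enters each of the first $W$ meetings at distance at least $2^{-W}\|u-v'\|>\rho$ from the other participant, and is rejected. The coordinate then equals
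\[
\theta_W=2^{-W}(z+\theta_0)\in[\tfrac12,1].
\]
In the remaining meetings, $d$ is offered the coordinates $\theta_W,\theta_W/2,\ldots,2^{-G}\theta_W$ until one is accepted. The last of these is at least $t$, with equality if $\theta_0=0$. If all are rejected, the mediator ends the round at a coordinate in $[0,1/2]$. Note also that $\theta\mapsto D(v'+\theta(u-v')\|v')$ is nondecreasing, because it is convex, nonnegative and zero at $0$.

\smallskip
\emph{Case 1: $D(v+t(u-v)\|v)>\eta$.}
By \eqref{eq:bounds} and \eqref{eq:t}, $\|u-v\|>\sqrt{\varepsilon\eta}/t\ge\sqrt{\varepsilon c/8}$, which exceeds $2^W\rho$ for small $\eta$. By induction, every round satisfies \eqref{eq:round} with $v'=v$, and every offer is rejected. Neither $a$ nor $d$ moves during the rounds.

\smallskip
\emph{Case 2: $D(v+t(u-v)\|v)\le\eta$.}
For $v'=(1-\beta)v+\beta u$ with $\beta\in[0,1]$, we have $v'+t(u-v')=(1-\beta)(v+t(u-v))+\beta u$. Joint convexity gives
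\[
D\bigl(v'+t(u-v')\,\|\,v'\bigr)\le(1-\beta)\,D\bigl(v+t(u-v)\,\|\,v\bigr)\le\eta.
\]
Hence $d$ accepts in every round that satisfies \eqref{eq:round} with such a $v'$ and $\theta_0=0$. By Lemma~\ref{lem:visit}, this round ends with $q_h=q_d$ and moves $d$ toward $u$ by at least $\min\{\|u-v'\|/4,s\}=s$. After at most $R$ rounds, $a$ is therefore still at $u$ and $q_h=q_d$ is within $2^W\rho$ of $u$. From then on, all three beliefs stay within $2^W\rho$ of $u$ by the hull property.

\smallskip
Up to errors of at most $2^W\rho$, the test thus does nothing in Case~1 and fires in Case~2. By \eqref{eq:taylor}, Case~1 implies $\chi^2(u\|v)\ge2\eta/t^2-O(t)$, and Case~2 implies $\chi^2(u\|v)\le2\eta/t^2+O(t)$. By \eqref{eq:t}, we can choose $W$ so that $|2\eta/t^2-c|\le\zeta/2$ for all small $\eta$. The function $\chi^2$ is uniformly continuous on $K^2$, and $v$ is within $\rho$ of the initial belief of $d$. This gives a $\zeta$-execution for small $\eta$.

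\smallskip
Finally, if $\underline\eta=\eta$, then $R=O(\eta^{-1/2})$ and $M,G=O(\log(1/\eta))$, while $W$ is fixed. The length bound follows.
\end{proof}

\section{Proofs of Lemma \ref{lem:program} and Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:program}]
In a $0$-execution the members keep their beliefs. Any fixed average $w\cdot\pi$ can be loaded into a clerk with the help of a second clerk, by adding one member at a time and alternating the destination between the two.

\medskip
\noindent\textit{(i) A selection routine.}
Fix $\sigma\in(0,1)$, weights $w$ and a threshold $c>0$. Let $(\sA,\sB)$ be $(\sC,\sZ)$ or $(\sZ,\sC)$. Choose $\gamma\in(0,1)$ so small that
\[
(1-\gamma)\sigma\sqrt{\varepsilon c}-2\gamma\ge3\gamma/\sqrt\varepsilon.
\]
Put $c':=5\gamma^2/\varepsilon$ and $c'':=\gamma^2\sigma^2/2$. Choose an integer $I$ with $4/(\varepsilon I^2)<c''$, and let $\theta_i:=\gamma+i(1-\gamma)/I$. Writing $\pi_1$ for member~$1$ as a source, define $\Select(w,c;\sA,\sB)$ as follows.
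\begin{enumerate}
\item Load $w\cdot\pi$ into $\sU$, with the help of $\sV$. Apply $\Snap(\sU;\pi_1,c)$.
\item Apply, in this order,
\[
\sV\gets(1-\sigma)\sB+\sigma\sU,\quad
\sU\gets(1-\gamma)\sV+\gamma\sA,\quad
\sV\gets(1-\sigma)\sB+\sigma\pi_1,\quad
\sB\gets\sV.
\]
\item Apply $\Snap(\sV;\sU,c')$.
\item For $i=1,\ldots,I$, apply $\sU\gets(1-\theta_i)\sB+\theta_i\sA$ and then $\Snap(\sV;\sU,c'')$.
\item Apply $\sC\gets\sV$.
\end{enumerate}
Let $u_A$ and $u_B$ be the beliefs of $\sA$ and $\sB$ at the start. We claim that $\sC$ ends at $u_A$ if the test in Step~1 fires, and within $3\sigma$ of $u_B$ otherwise. In both cases $\sZ$ moves by at most $2\sigma$.

Let $u$ be the belief of $\sU$ after Step~1. If the test fires, then $T_w(\pi)\le c$ and $u=\pi_1$. Otherwise $T_w(\pi)\ge c$, and $\|u-\pi_1\|\ge\sqrt{\varepsilon c}$ by \eqref{eq:bounds}. After Step~2, both $\sB$ and $\sV$ hold $v:=(1-\sigma)u_B+\sigma\pi_1$, which is within $2\sigma$ of $u_B$, and $\sU$ holds
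\[
v+\gamma(u_A-v)+(1-\gamma)\sigma(u-\pi_1).
\]
This is the only change to $\sA$ or $\sB$ before Step~5, which proves the claim about $\sZ$.

Suppose that the first test fired. In Step~3, $\|q_{\sU}-q_{\sV}\|\le2\gamma$, so $\chi^2(q_{\sU}\|q_{\sV})\le4\gamma^2/\varepsilon<c'$. Hence $\sV$ moves to $v+\theta_0(u_A-v)$. Successive points $v+\theta_i(u_A-v)$ are at most $2/I$ apart, so every test in Step~4 fires, and $\sV$ ends at $u_A$.

Suppose that the first test did not fire. In Step~3, $\|q_{\sU}-q_{\sV}\|\ge3\gamma/\sqrt\varepsilon$, so $\chi^2(q_{\sU}\|q_{\sV})\ge9\gamma^2/\varepsilon>c'$, and $\sV$ stays at $v$. If $\|u_A-v\|\ge\sigma$, each point used in Step~4 has $\chi^2$-divergence at least $\gamma^2\sigma^2>c''$ from $v$, and $\sV$ never moves. If $\|u_A-v\|<\sigma$, then $\sV$ stays on the segment from $v$ to $u_A$. In either case it ends within $3\sigma$ of $u_B$. The claim is proved.

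\medskip
\noindent\textit{(ii) A finite cover.}
A \emph{box} is a finite, possibly empty, list of strict inequalities of the form $T_w<c$ or $T_w>c$, with $c>0$. A profile satisfies a box \emph{weakly} if it satisfies the corresponding weak inequalities.

Fix $\pi^0\in S$ and weights $w^0$ with $f(\pi^0)=w^0\cdot\pi^0$. The set
\[
F:=\{\pi\in S:\|f(\pi)-w^0\cdot\pi\|\ge\delta/2\}
\]
is compact. By invariance, it contains no profile equivalent to $\pi^0$. For each $\pi\in F$, Lemma~\ref{lem:equiv} therefore gives weights $w$ and a number $c>0$ strictly between $T_w(\pi^0)$ and $T_w(\pi)$. This yields a strict inequality that holds at $\pi^0$ and whose weak form fails on a neighborhood of $\pi$. Finitely many of these neighborhoods cover $F$. We obtain a box that $\pi^0$ satisfies and that no point of $F$ satisfies weakly.

Boxes define open sets, and $S$ is compact. Hence there are finitely many boxes $\mathcal B_j$ and weights $w^j$ such that every $\pi\in S$ satisfies some $\mathcal B_j$, and
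\begin{equation}\label{eq:cover}
\pi\in S\text{ satisfies }\mathcal B_j\text{ weakly}
\quad\Longrightarrow\quad
\|f(\pi)-w^j\cdot\pi\|<\delta/2.
\end{equation}

\medskip
\noindent\textit{(iii) The program.}
Let $Q$ be the total number of inequalities in these boxes, and choose $\sigma$ with $3\sigma Q<\delta/2$. The program has one stage for each $j$. The stage first loads $w^j\cdot\pi$ into $\sC$, with the help of $\sV$. It then runs $\Select(w,c;\sC,\sZ)$ for each inequality $T_w<c$ in $\mathcal B_j$, and $\Select(w,c;\sZ,\sC)$ for each inequality $T_w>c$. It ends with $\sZ\gets\sC$.

Fix a $0$-execution. Compare it with an ideal run in which each selection leaves $\sZ$ unchanged and gives $\sC$ exactly the belief of $\sA$ or of $\sB$, according to whether Step~1 fired in the given execution. By part~(i), each selection increases the larger of the two discrepancies at $\sZ$ and $\sC$ by at most $3\sigma$. The other instructions do not increase it. So the two final beliefs of $\sZ$ differ by less than $\delta/2$.

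In the ideal run, a selection either keeps $\sC$ or overwrites it with the belief of $\sZ$. It keeps $\sC$ only if the weak inequality holds, and always does so if the strict inequality holds. Once overwritten, $\sC$ agrees with $\sZ$ for the rest of the stage. Call a stage \emph{successful} if all its selections keep $\sC$. A successful stage $j$ sets $\sZ$ to $w^j\cdot\pi$, and any other stage leaves $\sZ$ unchanged. Some stage is successful, because $\pi$ satisfies some box. The last successful stage has a box that $\pi$ satisfies weakly, so \eqref{eq:cover} completes the proof.
\end{proof}

It remains to turn one clerk's belief into an exact consensus. The second half of the next proof is the cycle contraction of \citet[Proposition~1]{tang2026}.

\begin{lemma}\label{lem:close}
Suppose that there are $m\ge2$ nonmediators and that the clerk $\sZ$ holds $u$. A fixed sequence of meetings followed by one grand conference produces a consensus $p^*$ with $\|p^*-u\|\le m\rho$, from all initial beliefs in $K$ and for all member tolerances at least $\underline\eta$. For $\underline\eta=\eta$ its length is $O(\eta^{-1/2}\log(1/\eta))$.
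\end{lemma}

\begin{proof}
Copy $\sZ$ to each of the other $m-1$ nonmediators in turn. By Lemma~\ref{lem:copy}, each copying moves $\sZ$ by at most $\rho$ and leaves the destination and the mediator within $\rho$ of $\sZ$. Afterwards all beliefs are within $m\rho$ of $u$. They remain so by the hull property.

Now hold cycles, each consisting of one visit to every nonmediator. By Lemma~\ref{lem:visit}, each visit has $\theta\ge\beta:=s/(2m\rho)$. After a cycle, every belief is a convex combination of the beliefs at the start of that cycle, with weight at least $\beta^m$ on the mediator's. Each cycle thus multiplies the diameter by at most $1-\beta^m$. Hold $j$ cycles, where $j$ is the least integer with $2m\rho(1-\beta^m)^j\le4s$. All players then accept one another, and a grand conference gives consensus. If $\underline\eta=\eta$, the ratio $s/\rho$, and hence $j$, does not depend on $\eta$.
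\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{(i)} Take the program of Lemma~\ref{lem:program} with accuracy $\delta/2$. We claim that, for some $\zeta>0$, every $\zeta$-execution starting from a member profile $\pi\in S$ ends with $\|q_{\sZ}-f(\pi)\|<\delta/2$.

Otherwise there are $\zeta_j$-executions with $\zeta_j\to0$ that violate this inequality. An execution is a list, of fixed length, of points of the compact set $K^{n+4}$. Pass to a subsequence along which these lists converge and each test has a constant outcome. The conditions defining an execution are weak inequalities between continuous functions, so the limit is a $0$-execution. It starts from some $\pi\in S$ and, by continuity of $f$, ends with $\|q_{\sZ}-f(\pi)\|\ge\delta/2$. This contradicts Lemma~\ref{lem:program}.

Choose $\eta_0$ so that Lemma~\ref{lem:execute} applies to every instruction with this $\zeta$, and so that $(n+4)\sqrt{2\eta_0}\le\delta/2$. Concatenate the corresponding sequences of meetings and append the sequence of Lemma~\ref{lem:close}. The resulting agenda implements $f$ within $\delta$. The program does not depend on $\eta$, so the length bound follows.

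\medskip
\noindent\textit{(ii)} Let $\pi\sim\pi'$ be in $S$. Run an agenda from $\pi$ with the whole staff at $\pi_1$, and from $\pi'$ with the whole staff at $\pi_1'$. We claim that, at each time, each player holds $w\cdot\pi$ in the first run and $w\cdot\pi'$ in the second, with the same weights $w$. This holds initially. If it holds before a conference, Lemma~\ref{lem:equiv}(b) shows that all acceptance decisions agree in the two runs, so it holds afterwards.

For every $\delta>0$ there are consequently weights $w^\delta$ with $\|w^\delta\cdot\pi-f(\pi)\|\le\delta$ and $\|w^\delta\cdot\pi'-f(\pi')\|\le\delta$. A limit point $\bar w$ as $\delta\to0$ satisfies $f(\pi)=\bar w\cdot\pi$ and $f(\pi')=\bar w\cdot\pi'$. Taking $\pi'=\pi$ shows that $f(\pi)\in\co\pi$. If also $f(\pi)=w\cdot\pi$, then
\[
D(w\cdot\pi'\|\bar w\cdot\pi')=D(w\cdot\pi\|\bar w\cdot\pi)=0,
\]
and so $f(\pi')=w\cdot\pi'$.
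\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
Take $\underline\eta=\eta$. Copy each member $i$ to a separate clerk $d_i$. Let $\tilde\pi_i$ and $\hat\pi_i$ be their respective beliefs afterwards. Lemma~\ref{lem:copy} gives $D(\tilde\pi_i\|\pi_i)\le\eta_i$ and $\|\hat\pi_i-\tilde\pi_i\|\le\rho$.

Next execute the program as in the proof of Theorem~\ref{thm:main}(i), with $d_1,\ldots,d_n$ in the role of the members and the other four clerks as registers. The actual members take no part. For small $\eta$, this leaves $\sZ$ within $\delta/2$ of $f(\hat\pi)$. Finally apply Lemma~\ref{lem:close} to all $2n+4$ nonmediators. Then
\[
\|p^*-f(\tilde\pi)\|\le(2n+4)\rho+\delta/2+\|f(\hat\pi)-f(\tilde\pi)\|.
\]
By uniform continuity of $f$, this is at most $\delta$ for small $\eta$. The Lipschitz bound follows from $\|\tilde\pi_i-\pi_i\|\le\sqrt{2\eta_i}$.
\end{proof}

\section{Proof of Proposition \ref{prop:limits}}

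\begin{proof}
\textit{(i)} By \eqref{eq:bounds}, each of the two members moves by at most $\sqrt{2\eta}$ in a conference.

\medskip
\noindent\textit{(ii)} All beliefs have the form $\pi_1+\theta(\pi_2-\pi_1)$ with $\theta\in[0,1]$. At $\pi_1$, member~$1$ accepts exactly the coordinates $\theta\le\theta^*$, where $\theta^*<1$ and, by \eqref{eq:bounds}, $\theta^*\|\pi_2-\pi_1\|\ge\sqrt{\varepsilon\eta_1}$.

Until member~$1$ first accepts another player, all other coordinates exceed $\theta^*/2$. Indeed, conferences without member~$1$ preserve this bound. In a conference where member~$1$ rejects everyone, the other participants start above $\theta^*$ and put weight at most $1/2$ on member~$1$. Consensus therefore requires a first acceptance. Immediately after it, member~$1$ is above $\theta^*/(2N)$ and all others are above $\theta^*/4\ge\theta^*/(2N)$. The hull property gives the bound.

\medskip
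\noindent\textit{(iii)} The two profiles are not equivalent, by Example~\ref{ex:binary}, so $f$ is invariant. In this part, distances are differences between probabilities of state~$1$, that is, half of the $\ell_1$ distances. Let $\eta$ be the common tolerance and $\rho=\sqrt{2\eta}$. By Taylor's formula, the acceptance interval of a belief $v$ extends $(1+o(1))\rho\sqrt{v(1-v)}$ to each side, uniformly for $v\in[\varepsilon,1-\varepsilon]$. For small $\eta$, a member at $v\le10^{-3}$ therefore rejects everything farther than $0.04\rho$, a member in $[0.49,0.5]$ accepts everything within $0.4\rho$, and each rejects everything farther than $\rho$.

Suppose that an agenda implements $f$ within $10^{-3}$. Run it on both profiles, with the mediator starting at $1/4$. Both runs end at or above $0.4995$. In each run, call the member who starts at $\varepsilon$ \emph{low} and the other \emph{high}. Let $T$ be the first conference after which a low member exceeds $10^{-3}$. Say that this is member $i$ in the first run, so that $i$ is high in the second run.

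By induction, the following holds in both runs up to and including conference $T$. The members reject each other, the mediator stays between them, the low member can only rise, and the high member can only fall. The high member holds the largest belief and so, by the hull property, remains at or above $0.4995$. Among the first $T$ conferences we may delete all except $\{h,1\}$, $\{h,2\}$ and $\{h,1,2\}$, since the others change nothing.

An \emph{episode} is a maximal string of meetings with $i$ among these conferences, together with the next one if it is a grand conference. Consider the start of an episode, or of a grand conference outside the episodes. This is either the initial time, or it follows a meeting with the other member or a grand conference. The gap between the members is at least $0.498$, and a grand conference places the mediator in its middle third. At such a time, the distance from the mediator to $i$ therefore lies in $[0.16,0.5]$ in both runs, for small $\eta$. It follows that $i$ moves only within episodes. Moreover, $i$ moves at most once in each episode, since a bilateral acceptance gives $i$ and the mediator the same belief.

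Suppose that $i$ moves at some conference in the first run. Let $j$ be the number of bilateral meetings in the episode up to and including that conference. The accepted belief is at distance at least $0.16\cdot2^{-j}$ and at most $0.04\rho$. Hence $2^{-j}\le\rho/4$, and $i$ rises by at most $0.04\rho$. In the second run, if $i$ has not yet accepted, the mediator enters the $j$th meeting at distance at most $0.5\cdot2^{1-j}\le\rho/4$. So $i$ accepts by that meeting. The first meeting of the episode is a rejection, so the accepted belief is at half the distance of a rejected one, and hence farther than $0.2\rho$. Thus $i$ falls by more than $0.1\rho$.

By the end of conference $T$, member $i$ has therefore fallen more in the second run than it has risen in the first. That rise exceeds $10^{-3}-\varepsilon\ge0.0005$. The high member of the second run is then below $0.4995$, a contradiction.
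\end{proof}

\section{Proof of Proposition \ref{prop:euclid}}

\begin{proof}
Replace $\chi^2$ by $2D$. The new $D$ is jointly convex and satisfies \eqref{eq:taylor} exactly. It satisfies \eqref{eq:bounds} by the Cauchy--Schwarz inequality and $\tau<1/\varepsilon$.

The pairwise distances of a profile determine, and are determined by, the Gram matrix of the vectors $\pi_i-\pi_1$. This matrix determines every $D(w\cdot\pi\|w'\cdot\pi)$, and hence every $T_w(\pi)$. Conversely, it is recovered from the values of $T_w$ at the vertices and edge midpoints of the weight simplex. So Lemma~\ref{lem:equiv} holds. The proofs of Theorems~\ref{thm:main} and~\ref{thm:fixed} use only these properties and the continuity of $D$ and $\chi^2$.
\end{proof}

\section{Proofs of Propositions \ref{prop:bayes} and \ref{prop:game}}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
The posterior $p^{\mathrm B}(\pi)$ has full support and is continuous in $\pi$. The objective defining $f^{\mathrm B}$ is thus continuous and strictly convex in $q$. The correspondence $\pi\mapsto\co\pi$ is continuous, with compact convex values. By Berge's maximum theorem, $f^{\mathrm B}$ is single-valued and continuous on $K^n$.

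Up to a term that does not depend on $w$, the divergence $D(p^{\mathrm B}(\pi)\|w\cdot\pi)$ equals
\[
-\sum_kp^{\mathrm B}(\pi)(k)\log\langle w,\ell(k)\rangle
=-\frac{\int(\prod_i\ell_i)\log\langle w,\ell\rangle\,\lambda_\pi(d\ell)}{\int(\prod_i\ell_i)\,\lambda_\pi(d\ell)}.
\]
Equivalent profiles have the same set of minimizing weights, so $f^{\mathrm B}$ is invariant.

\medskip
\noindent\textit{(i)} The belief $f^{\mathrm B}(\Pi)$ attains the minimum in the definition of $L^*_{\log}$, and $-\log$ is $\varepsilon^{-1}$-Lipschitz on $[\varepsilon,1]$. Apply Theorem~\ref{thm:main} to $f^{\mathrm B}$ on $K^n$ with accuracy $\varepsilon\delta$. The rule, and hence the agenda, depends on neither $p$ nor $\mu$.

\medskip
\noindent\textit{(ii)} The conditional quadratic loss of a belief $q$ is
\[
\operatorname{Var}_{p^{\mathrm B}(\pi)}(X)+\bigl(\E_q[X]-\E_{p^{\mathrm B}(\pi)}[X]\bigr)^2,
\]
which is Lipschitz in $q$, uniformly in $\pi$. If $\tau=2$, then $f^{\mathrm B}(\pi)$ is the point of the interval $\co\pi$ nearest to $p^{\mathrm B}(\pi)$, so it minimizes this loss as well. Apply Theorem~\ref{thm:main} with sufficiently high accuracy.

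For general $\tau$, let $S=\{\pi\in K^n:\pi_1=p\}$. For $\pi\in S$, the mass of an atom of $\lambda_\pi$ is the prior probability of the set of states with that likelihood-ratio vector. By assumption, this probability identifies the set. Hence $\lambda_\pi$ determines every $\ell(k)$, and therefore $\pi$. It follows that every rule on $S$ with $f(\pi)\in\co\pi$ is invariant. Take
\[
f(\pi):=\operatorname*{arg\,min}_{q\in\co\pi}
\Bigl\{\bigl(\E_q[X]-\E_{p^{\mathrm B}(\pi)}[X]\bigr)^2+\frac\delta2\sum_kq(k)^2\Bigr\}.
\]
This rule is continuous by strict convexity and Berge's theorem. Its conditional loss exceeds the minimum over $\co\pi$ by at most $\delta/2$. Theorem~\ref{thm:main} again gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:game}]
Let $\Phi^*:=-L^*-\sum_ic_i/r_i$. The law of $(\Pi_2,\ldots,\Pi_n)$ has the continuous density $\sum_kp(k)\prod_{i\ge2}(\pi_i(k)/p(k))$ with respect to $\bigotimes_{i\ge2}\mu_i$. The integrands defining $L^*$ and $c_i$ are continuous. Thus $\Phi^*$ is weak$^*$ continuous on the nonempty compact set of experiment profiles, and it has a maximizer $\mu^*$. For every protocol $\Gamma$ and every $\mu$,
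\[
\Phi^{\mathcal A}(\mu^*)\ge\Phi^*(\mu^*)-\delta\ge\Phi^*(\mu)-\delta\ge\Phi^\Gamma(\mu)-\delta.
\]
Taking $\Gamma=\mathcal A$ and $\mu=(\mu_i,\mu^*_{-i})$ gives
\[
U_i^{\mathcal A}(\mu)-U_i^{\mathcal A}(\mu^*)
=r_i\bigl[\Phi^{\mathcal A}(\mu)-\Phi^{\mathcal A}(\mu^*)\bigr]\le r_i\delta.\qedhere
\]
\end{proof}

\end{appendices}
\end{document}
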